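\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Prob}{\mathbf P}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arccot}{arccot}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Pairwise Negative Dependence of Randomized Rank-1 Lattices with Nearly Optimal Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wnuk and Gnewuch [arXiv:1903.02261] proved that randomly shifted and jittered rank-1 lattices with a uniformly distributed generating vector are pairwise negatively dependent and are never worse than Monte Carlo for functions monotone in each variable. The variance of their estimator is, however, of order $N^{-1}$ even for bilinear functions. We show that in every dimension both conclusions hold for a randomized rank-1 lattice with a sufficiently large prime number $N$ of points whose variance is $O(N^{-3}(\log N)^{C})$ on the Sobolev space of mixed smoothness one. The exponent $3$ is optimal. The generating vector is drawn among good vectors only, and each coordinate is folded by a tent map with a random peak. We also show that without the fold no distribution of the generating vector achieves this in dimension $d\ge4$, and that for $d\ge3$ the usual symmetric tent map destroys the negative dependence of our scheme.
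\end{abstract}

\section{Introduction}

Let $f\in L^2([0,1]^d)$. Given random points $\cP=(p_j)_{j=1}^N$ in the unit cube, one estimates $I(f)=\int f\,d\lambda$, where $\lambda$ is the Lebesgue measure, by
\[
\mu_{\cP}f=\frac1N\sum_{j=1}^Nf(p_j).
\]
Independent uniform points give the Monte Carlo (MC) estimator $\mu^{MC}f$, whose variance decays like $N^{-1}$. Randomized quasi-Monte Carlo points are used because they converge faster for smooth integrands. One would like to have this speed together with a guarantee that nothing is lost against MC on large classes of rough integrands.

Lemieux \cite{Lem18} derived such guarantees from negative dependence. We use the terminology of \cite{WG19}. A \emph{sampling scheme} is an exchangeable family $\cP$ of uniformly distributed points. It is \emph{pairwise negatively dependent} if
\begin{equation}\label{PND}
\Prob(p_1\in Q,\ p_2\in R)\le\lambda(Q)\lambda(R)
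\end{equation}
for all boxes $Q=[x,1)$ and $R=[y,1)$. It is \emph{coordinatewise independent NQD} if the pairs $(p_1^{(i)},p_2^{(i)})$, $i=1,\dots,d$, are independent and each of them satisfies the one-dimensional form of \eqref{PND}.

Lemieux proved that scrambled $(0,m,2)$-nets satisfy \eqref{PND} and are no worse than MC for functions monotone in each variable. Wiart, Lemieux and Dong \cite{WLD21} extended \eqref{PND} to scrambled $(0,m,d)$-nets, and scrambled Halton sequences are treated in \cite{DL22}. For smooth integrands scrambled nets have variance of order $N^{-3}$ up to logarithms \cite{Owe97}. For lattices the closest result is the theorem of Wnuk and Gnewuch \cite[Theorem 3.4]{WG19}, see also \cite{WGH19}. It states that for prime $N$ the randomly shifted and jittered (RSJ) rank-1 lattice with a uniformly distributed generating vector is coordinatewise independent NQD. This gives \eqref{PND} and the variance bound for monotone functions in all dimensions.

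That route excludes any gain in the rate. For $f(y)=(y_1-\frac12)(y_2-\frac12)$ and any coordinatewise independent NQD scheme, $\Cov(f(p_1),f(p_2))$ is a product of two non-positive covariances, so $\Var(\mu_\cP f)\ge1/(144N)$. Randomized lattice rules with nearly optimal rates are known. They use a random prime and a random \emph{good} generating vector, an idea of Bakhvalov developed in \cite{KKNU19,God24}. We know of no negative dependence result for them.

In this note we obtain both features at once. For every $d\ge2$ and every prime $N\ge N_0(d)$ we construct a randomized rank-1 lattice which is pairwise negatively dependent, satisfies $\Var(\mu_\cP f)\le\Var(\mu^{MC}f)$ for all $f\in L^2$ monotone in each variable, and satisfies
\begin{equation}\label{rate}
\Var(\mu_\cP f)\le C_d\,\frac{(\log N)^{640d^2(d+1)}}{N^3}\,\|f\|_{\rm mix}^2,\qquad
\|f\|_{\rm mix}^2=\sum_{u\subset\{1,\dots,d\}}\Big\|\frac{\partial^{|u|}f}{\partial y_u}\Big\|_2^2 ;
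\end{equation}
see Theorems \ref{main} and \ref{monotone}. No periodicity is assumed. By Bakhvalov's lower bound, no randomized algorithm using $N$ function values has worst-case mean square error $o(N^{-3})$ on the unit ball of this norm, even for functions of one variable, see \cite{Nov88}.

The improvement is asymptotic: the exponent of the logarithm and $N_0(d)$ are very large, and we have not optimized them. For primes below $N_0(d)$ the scheme of \cite{WG19} has all three properties after enlarging $C_d$. Besides good generating vectors, our construction uses a random asymmetric version of the tent transformation of Hickernell \cite{Hic02}. Section \ref{necessity} explains why.

\section{Rank-1 Lattices and Their Randomization}

Fix $d\ge2$ and let $N$ be a sufficiently large prime. The constants $c,C>0$ and those implied by $\ll$, $\gg$ and $O(\cdot)$ depend only on $d$. The symbol $o(\cdot)$ refers to $N\to\infty$ and is uniform in everything but $d$. We write $\F_N=\Z/N\Z$, $e(x)=e^{2\pi\mathrm ix}$, $\sinc x=\sin(\pi x)/(\pi x)$, and $\|x\|$ for the distance from $x\in\mathbb R$ to $\Z$. Congruences are modulo $N$ unless stated otherwise.

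For $h\in\Z^d\setminus\{0\}$ put $u(h)=\{i:h_i\ne0\}$, $\rho(h)=\prod_{i\in u(h)}|h_i|$ and $h^\circ=h/\gcd(h)$. The hyperbolic cross $\cH(V)=\{h\neq0:\rho(h)\le V\}$ has $O(V\log^{d-1}(2+V))$ elements. We use the parameters
\begin{gather*}
\Lambda=(\log N)^{4d},\qquad K=\Lambda^{4d+4},\qquad G=K^d,\qquad M=N/G^{16},\\
M_\pm=MG^{\pm4},\qquad M_n=M\Lambda^{2(d-n)}\quad(1\le n\le d),\qquad v_0=\frac1{MG},\qquad\theta=\frac{KM}N .
\end{gather*}

\subsection{Random Good Generating Vectors}

Let $U$ be uniform on $[0,1]$, let $\xi_1,\dots,\xi_d$ be standard exponential and let $w$ be uniform on $\F_N^d$, all independent. For $\emptyset\neq u\subset\{1,\dots,d\}$ define the thresholds
\[
Z_u=M_{|u|}\Lambda^U\prod_{i\in u}\xi_i,\qquad Z_u^*=\min(\max(Z_u,M_-),M_+).
\]
The candidate $w$ is \emph{rejected} if $h\cdot w\equiv0$ for some $h\neq0$ with $\rho(h)\le Z^*_{u(h)}$. Denote this event by $\cB$ and put $\eps=\Prob(\cB)$. Since $\E Z_u\le M\Lambda^{2d-1}$, the union bound gives
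\begin{equation}\label{eps}
N\eps\le M\Lambda^{2d},\qquad\text{in particular}\quad\eps=o(1).
\end{equation}
Our generating vector $g$ has the law of $w$ conditioned on not being rejected. Thus $h\cdot g\not\equiv0$ for all $h\in\cH(M_-)$, and no coordinate of $g$ vanishes.

\subsection{Randomly Shifted, Jittered and Folded Rank-1 Lattice}

For $\omega\in(0,1)$ let $\phi_\omega:\mathbb R/\Z\to[0,1]$ be given by $\phi_\omega(x)=x/\omega$ on $[0,\omega]$ and $\phi_\omega(x)=(1-x)/(1-\omega)$ on $[\omega,1]$. The preimage of $[0,q]$ is the arc
\[
A_q=[-(1-\omega)q,\ \omega q],
\]
so $\phi_\omega$ preserves the Lebesgue measure. For vectors $\omega$ and $x$ it acts coordinatewise.

Let $S$, $J_1,\dots,J_N$ and $\omega$ be uniform on $[0,1)^d$, $[0,\frac1N)^d$ and $[\frac13,\frac23]^d$, respectively, and let $\tau$ be a uniform permutation of $\{1,\dots,N\}$. These variables and $g$ are independent. We set
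\[
x_j=\frac{\tau(j)g}N+S+J_j\ \bmod 1,\qquad p_j=\phi_\omega(x_j),\qquad j=1,\dots,N,
\]
and call the sampling scheme $\cP=(p_j)_{j=1}^N$ a \emph{folded RSJ rank-1 lattice}. Since
\begin{equation}\label{reflect}
1-\phi_\omega(x)=\phi_{1-\omega}(x-\omega),
\end{equation}
its law is invariant under each reflection $y_i\mapsto1-y_i$. Hence it suffices to prove \eqref{PND} for boxes anchored at $0$.

\section{Pairwise Negative Dependence of Folded RSJ Rank-1 Lattice}

We have to show that rejected vectors place at least their proportional share of pairs of points in $Q\times R$. We first express this in two ways. Then we treat small, critical and large boxes separately.

For real $f_1,f_2\in L^2$ put $F_j=f_j\circ\phi_\omega$ and
\begin{align*}
D(f_1,f_2)&=-(1-\eps)(N-1)\Cov(f_1(p_1),f_2(p_2)),\\
H(z)=H_{f_1,f_2}(z)&=\E_\omega\int F_1(x+z)F_2(x)\,dx .
\end{align*}
The form $D$ is symmetric. The Fourier coefficients $\widehat H(\ell)=\E_\omega\widehat F_1(\ell)\overline{\widehat F_2(\ell)}$ are absolutely summable. For $\ell\in\Z^d$ let
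\[
\beta(\ell)=\Prob(\cB\mid\ell\cdot w\equiv0),\qquad\kappa(\ell)=\E e(\ell\cdot(J_1-J_2))=\prod_{i=1}^d\sinc^2(\ell_i/N).
\]

\begin{lemma}\label{pair}
With $z=w/N+J_1-J_2$, where $J_1,J_2$ are independent of $w$ and the thresholds,
\begin{align}
D(f_1,f_2)&=(N-1)\big(\E[\one_\cB H(z)]-\eps I(f_1)I(f_2)\big)\label{space}\\
&=\sum_{\ell\ne0}(\beta(\ell)-\eps)\kappa(\ell)\widehat H(\ell).\label{freq}
\end{align}
\end{lemma}

\begin{proof}
Averaging over $S$ and $\omega$ gives $\E f_1(p_1)f_2(p_2)=\E H(x_1-x_2)$. Here $x_1-x_2=mg/N+J_1-J_2$ with $m$ uniform on $\F_N\setminus\{0\}$. Rejection is invariant under multiplication by $m$, so $mg$ has the law of $g$. Since $z$ is uniform on the torus, $(1-\eps)\E H(x_1-x_2)=I(f_1)I(f_2)-\E[\one_\cB H(z)]$, which is \eqref{space}. For $\ell\not\equiv0$, averaging over $m$ gives
\begin{equation}\label{char}
\E e(\ell\cdot(x_1-x_2))=\kappa(\ell)\frac{N\Prob(\ell\cdot g\equiv0)-1}{N-1}=-\frac{(\beta(\ell)-\eps)\kappa(\ell)}{(1-\eps)(N-1)} .
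\end{equation}
For nonzero $\ell\equiv0$ all three expressions vanish because $\kappa(\ell)=0$. This proves \eqref{freq}.
\end{proof}

Clearly $\beta=1$ on $\cH(M_-)$. With probability $e^{-d}$ all $\xi_i$ are at least $1$, so
\begin{equation}\label{often}
\Prob(\cB\mid w)\ge e^{-d}\quad\text{whenever }h\cdot w\equiv0\text{ for some }h\in\cH(M).
\end{equation}
Write $\psi_n(y)=\Prob(Z_u\ge y)$ for $|u|=n$, and put $\beta_0(\ell)=\psi_{|u(\ell)|}(\rho(\ell^\circ))$. To compare $\beta$ with $\beta_0$ we use an estimate of Soundararajan \cite[Lemma 3]{Sou07}. For $Y_1,Y_2\ge2$, the number of quadruples of positive integers $n_1,\dots,n_4$ coprime to $N$ with
\[
Y_1\le n_1n_2<2Y_1,\quad Y_2\le n_3n_4<2Y_2,\quad n_1n_3\equiv\pm n_2n_4,\quad n_1n_3\ne n_2n_4
\]
is $O(Y_1Y_2\log^3(Y_1Y_2)/N)$ if $Y_1Y_2>N^{19/10}$. Otherwise it is $O_\delta((Y_1Y_2)^{1+\delta}/N)$ for every $\delta>0$.

\begin{lemma}\label{beta}
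There is a set $\mathcal X$ with $|\mathcal X|\le\Lambda M_+^2/N$ such that $\beta(\ell)=\beta_0(\ell)+O(G^{-2})$ for all $\ell\in\cH(M_+)\setminus\mathcal X$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ consist of those $\ell\in\cH(M_+)$ for which some $h\in\cH(M_+)$ is proportional to $\ell$ modulo $N$ but not over $\mathbb Q$. Take $\ell\in\cH(M_+)\setminus\mathcal X$ and condition on $\ell\cdot w\equiv0$. A rational multiple of $\ell$ causes rejection exactly if $\rho(\ell^\circ)\le Z^*_{u(\ell)}$. Every other $h\in\cH(M_+)$ satisfies $h\cdot w\equiv0$ with probability $1/N$, and $|\cH(M_+)|/N\le G^{-2}$. Markov's inequality for $Z_u$ and for $\prod_{i\in u}\xi_i^{-1/2}$ gives $\Prob(Z_u\ne Z_u^*)\ll G^{-2}$. This proves the estimate for $\beta(\ell)$.

We now count the pairs $(\ell,h)$ in the definition of $\mathcal X$. Their entries are smaller than $N/2$ in modulus, so $u(h)=u(\ell)$. For some $i,j\in u(\ell)$ the number $\ell_ih_j-\ell_jh_i$ is a nonzero multiple of $N$. It follows that $|\ell_ih_j|\ne|\ell_jh_i|$ and that $|\ell_i\ell_j|,|h_ih_j|\ge2$.

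Fix $i,j$ and dyadic ranges $[Y_1,2Y_1)$, $[Y_2,2Y_2)$ for the last two products, with $Y_1,Y_2\le M_+$. The four entries determine the factor of proportionality, and then each of $\ell,h$ determines the other. So they can be completed to a pair in $O(M_+(\log N)^d/\sqrt{Y_1Y_2})$ ways. By the quoted estimate there are $O(M_+^2(\log N)^{d+3}/N)$ pairs in either of its two cases, since $M_+\ge N^{0.99}$. There are $O(\log^2N)$ choices of $i,j,Y_1,Y_2$, and $d+5<4d$.
\end{proof}

Now let $f_1=\one_Q$ and $f_2=\one_R$, where $Q,R$ are boxes of positive volume anchored at $0$. Let $q_i$ be the larger and $r_i$ the smaller of their $i$-th side lengths, and put $v=q_1\cdots q_d$. Regarding the arcs as intervals of $\mathbb R$, define
\[
\eta_i(x)=r_i^{-1}\E_\omega\lambda\big(A_{q_i}\cap(A_{r_i}+x)\big),\qquad x\in\mathbb R .
\]
Then $\eta_i/q_i$ is the convolution of three centered uniform distributions, of widths $q_i$, $r_i$ and $(q_i-r_i)/3$. So $\eta_i$ is continuous, even and non-increasing in $|x|$. Moreover,
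\begin{equation}\label{eta}
\eta_i(x)=1\ \text{ if }|x|\le\tfrac{q_i-r_i}3,\qquad\eta_i(x)\ge\tfrac12\ \text{ if }|x|\le\tfrac{q_i}3,\qquad\eta_i(x)=0\ \text{ if }|x|\ge q_i .
\end{equation}
(In the middle case the center of $A_{r_i}+x$ lies in $A_{q_i}$.) We have $H(z)=\prod_ir_i\sum_{k\in\Z}\eta_i(z_i+k)$ and $\widehat H(\ell)=r_1\cdots r_d\,a(\ell)$, where
\[
a(\ell)=\prod_{i=1}^da_i(\ell_i),\qquad a_i(h)=q_i\sinc(q_ih)\sinc(r_ih)\sinc\big((q_i-r_i)h/3\big).
\]
Note that $\sum_{h\ne0}a_i(h)=1-q_i$ and $|a(\ell)|\le v$. One of $r_i$ and $q_i-r_i$ is at least $q_i/2$, so $|a_i(h)|\ll q_i\min(1,(q_ih)^{-2})$. Comparison with integrals gives
\begin{equation}\label{logmom}
\sum_{h\ne0}|a_i(h)\log(q_i|h|)|\ll1,\qquad\sum_{h\ne0}|a_i(kh)|\ll\frac1k\quad(k\in\mathbb N),
\end{equation}
and $\sum_h|a_i(h)|\big(1+(q_i\max(1,|h|))^{1/2}\big)\ll1$. The last bound implies
\begin{equation}\label{tail}
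\sum_\ell|a(\ell)|\ll1,\qquad\sum_{\rho(\ell)>V}|a(\ell)|\ll(vV)^{-1/2}.
\end{equation}

\begin{lemma}\label{small}
If $v\le v_0$, then $\E[\one_\cB H(z)]\gg\theta\lambda(Q)\lambda(R)$. In particular $D(\one_Q,\one_R)\ge0$.
\end{lemma}

\begin{proof}
The second claim follows from the first and \eqref{space}, because $\eps=o(\theta)$.

Put $T_i=\lceil Nq_i/6\rceil$ and $\mathcal T=\{x\in\Z^d:|x_i|<T_i\text{ for all }i\}$. Consider the event that $w\in\mathcal T$ modulo $N$ and $|J_1^{(i)}-J_2^{(i)}|\le q_i/6$ for all $i$. Its probability is at least $\prod_i(T_i/N)\min(1,Nq_i/6)\ge6^{-d}v$, and on it $H(z)\ge2^{-d}r_1\cdots r_d$ by \eqref{eta}. In view of \eqref{often}, it suffices to show that a proportion $\gg\theta$ of all $x\in\mathcal T$ satisfy $h\cdot x=0$ in $\Z$ for some $h\in\cH(M)$. If some $T_i\le1/\theta$, the vectors with $x_i=0$ are enough.

Otherwise $T_i\le Nq_i$ for all $i$, and so $\prod_iT_i\le(N/K)^d/M$. We pass to a smaller modulus. Let $\nu(L)=\prod_i\max(1,L/T_i)$. The ratio $\nu(L)/L$ is less than $\theta$ at $L=\min_iT_i$ and at least $\theta$ at $L=N/K$. Fix $L$ between these values with $\nu(L)=\theta L\le M$. Let $u=\{i:T_i\le L\}\neq\emptyset$ and discard the other coordinates. The set
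\[
\mathcal K=\{h\in\Z^u\setminus\{0\}:|h_i|\le L/T_i\text{ for all }i\in u\}
\]
lies in $\cH(M)$, and $\nu(L)\ll|\mathcal K|\ll\nu(L)$. Choose a prime $P\in(2dL,4dL]$. For $h\in\mathcal K$ and $x\in\mathcal T$ we have $|h\cdot x|<P$, so $h\cdot x$ vanishes as soon as it vanishes modulo $P$.

Let $B\subset\F_P^u$ be the union of the hyperplanes $h\cdot x=0$, $h\in\mathcal K$. Let $\Phi(x)=\prod_{i\in u}(1-|x_i|/T_i)_+$ on $\F_P^u$, with representatives in $(-P/2,P/2)$. Its discrete Fourier coefficients
\begin{equation}\label{fejer}
\widehat\Phi(h)=\prod_{i\in u}\frac{\sin^2(\pi h_iT_i/P)}{PT_i\sin^2(\pi h_i/P)}
\end{equation}
are non-negative, and on $\mathcal K$ they are $\gg\prod_{i\in u}(T_i/P)\gg1/\nu(L)$. Since $B$ is invariant under nonzero scalars, for $x$ uniform on $\F_P^u$ we get
\begin{align*}
(P-1)\E[\one_B(x)\Phi(x)]&=\E\Big[\one_B(x)\Big(\sum_{k\in\F_P}\Phi(kx)-1\Big)\Big]\\
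&=P\sum_{h\in\F_P^u}\widehat\Phi(h)\Prob(x\in B,\ h\cdot x=0)-\Prob(x\in B)\\
&\ge\sum_{h\in\mathcal K}\widehat\Phi(h)-\frac{|\mathcal K|}P\ge c-C\theta\gg1 .
\end{align*}
Thus $B$ contains $\gg L^{|u|-1}$ of the $O(L^{|u|}/\nu(L))$ points in the support of $\Phi$. This is a proportion $\gg\nu(L)/L=\theta$.
\end{proof}

When $v$ is close to $1/M$, the boundary of the hyperbolic cross cuts through the oscillating part of $a$. The law of the thresholds was chosen for this case. The exponential variables turn the oscillating sums into Abel means, and $U$ controls the multiples of short vectors.

\begin{lemma}\label{sine}
There is $t_0=t_0(d)\in(0,1)$ such that for $2\le n\le d$ and $t\in(0,t_0]^n$
\[
\Sigma(t):=\sum_{\ell\in\mathbb N^n}\psi_n(\rho(\ell^\circ))\prod_{i=1}^n\frac{2\sin(\pi\ell_it_i)}{\pi\ell_i}\ \ge\ c\min(1,M_nt_1\cdots t_n)-C\,\frac{\max_it_i}{\log\Lambda}.
\]
\end{lemma}

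\begin{proof}
For $y,s>0$ define
\begin{align*}
\Psi(y,s)&=\sum_{j\ge1}e^{-j/y}\,\frac{2\sin(\pi js)}{\pi j}=\frac2\pi\arctan\frac{\sin\pi s}{e^{1/y}-\cos\pi s},\\
\overline\Psi(y,s)&=\frac2\pi\arctan\frac{\pi s}{e^{1/y}-1}.
\end{align*}
Both functions are monotone in $y$ and vanish as $y\to0$, and $\overline\Psi(\cdot,s)$ is a probability distribution function. For real $m\ge1$ we have
\begin{equation}\label{upper}
|\Psi(y/m,ms)|\le\overline\Psi(y/m,ms)\le\overline\Psi(y,s).
\end{equation}
For $0<s<1$ write $\Psi=\frac2\pi\arccot\big((e^{1/y}-1)/\sin\pi s+\tan\frac{\pi s}2\big)$. On $[0,\infty)$ we have $|(\log\arccot)'|\le1$, and $\arctan$ is concave. Hence
\begin{equation}\label{lower}
\Psi(y,s)\ge e^{-\tan(\pi s/2)}\sinc(s)\,\overline\Psi(y,s).
\end{equation}
Choose $s_1\in(0,1)$ so that the factor in \eqref{lower} is at least $0.9^{1/d}$ for $s\le s_1$, and put $t_0=s_1/32$.

Let $T(x,t)$ be the integral of $d\Psi(y_1,t_1)\cdots d\Psi(y_n,t_n)$ over $\{y_1\cdots y_n\le x\}$, and define $\overline T$ in the same way from $\overline\Psi$. Inequalities between distribution functions of positive measures pass to such integrals, one factor at a time. Since $e^{-j/y}=\Prob(j/\xi_i\le y)$,
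\[
T(x,t)=\sum_{j\in\mathbb N^n}\Prob\big(\rho(j)\le x\xi_1\cdots\xi_n\big)\prod_{i=1}^n\frac{2\sin(\pi j_it_i)}{\pi j_i}.
\]
In $\Sigma(t)$ write $\ell=k\ell^\circ$ and remove the condition $\gcd(\ell^\circ)=1$ with the M\"obius function $\mu$. With $Y=M_n\Lambda^U$ we obtain
\[
\Sigma(t)=\sum_{k\ge1}k^{-n}\sum_{m\ge1}\frac{\mu(m)}{m^n}\E T(Y/m^n,kmt).
\]
All series converge absolutely, because $n\ge2$ and $\Prob(\xi_1\cdots\xi_n\ge y)\le1/y$.

Put $\gamma(k)=\E\overline T(Y,kt)$, $k_1=\lfloor s_1/(16\max_it_i)\rfloor\ge2$ and $k_0=16k_1$. By \eqref{upper} the inner sum is always at least $-2\gamma(k)$. For $k\le k_0$ it is at least $(0.9-\sum_{m\ge2}m^{-2})\gamma(k)\ge\gamma(k)/4$, by \eqref{upper} and \eqref{lower}. The function $\gamma$ is non-decreasing. The density of $\log Y$ is at most $1/\log\Lambda$, so \eqref{upper} also gives
\[
\gamma(k)\le\E\overline T\big((k/k_1)^nY,k_1t\big)\le\gamma(k_1)+\frac{n\log(k/k_1)}{\log\Lambda}\qquad(k\ge k_1).
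\]
Consequently
\[
\Sigma(t)\ge\frac{\gamma(1)}4+\gamma(k_1)\Big(\frac14\sum_{k=k_1}^{k_0}k^{-n}-2\sum_{k>k_0}k^{-n}\Big)-\frac C{k_1\log\Lambda}.
\]
The bracket is non-negative, since $\sum_{k\ge k_1}k^{-n}\ge k_1^{1-n}/(n-1)\ge16\sum_{k>k_0}k^{-n}$. Finally choose $y_i\in[1,1/t_i]$ with $\prod_iy_i=\min(M_n,1/\prod_it_i)$. Then $\gamma(1)\ge\prod_i\overline\Psi(y_i,t_i)\gg\prod_it_iy_i$, as required.
\end{proof}

\begin{lemma}\label{critical}
If $v_0\le v\le G/M_-$, then $D(\one_Q,\one_R)\ge0$.
\end{lemma}

\begin{proof}
We first replace $(\beta-\eps)\kappa$ by $\beta_0$ in $\sum_{\ell\ne0}(\beta(\ell)-\eps)\kappa(\ell)a(\ell)$. By \eqref{tail} the error from $\rho(\ell)>M_+$ is $O(G^{-3/2})$. The error from $\mathcal X$ is $O(v|\mathcal X|)=O(\Lambda G^{-3})$. The remaining terms give $O(G^{-2})$, by Lemma \ref{beta}, \eqref{eps} and $1-\kappa(\ell)\ll(\rho(\ell)/N)^2$. By \eqref{freq} it therefore suffices to show
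\begin{equation}\label{goal}
\sum_{\ell\ne0}\beta_0(\ell)a(\ell)\gg1/G .
\end{equation}
For $u\ne\emptyset$ put $v_u=\prod_{i\in u}q_i$, $a_u(\ell)=\prod_{i\in u}a_i(\ell_i)$ and
\[
S_u=\sum_{u(\ell)=u}\beta_0(\ell)a_u(\ell),\qquad X_u=\min(1/v_u,M_{|u|}),\qquad X=\max_{u\neq\emptyset}X_u .
\]
The left side of \eqref{goal} equals $v\sum_uS_u/v_u$. Call $u$ \emph{fine} if $2q_i\le t_0$ for all $i\in u$. Set $\chi_u=1$ for fine $u$ and $\chi_u=0$ otherwise. We claim that
\begin{equation}\label{claim}
S_u/v_u\ge c\chi_uX_u-o(X).
\end{equation}
For $u=\{i\}$ this follows from $S_u=\psi_1(1)(1-q_i)$ and $\psi_1(1)\ge1/e$. Let $n=|u|\ge2$, and let $q_j$ be the largest of the $q_i$, $i\in u$. We prove two lower bounds for $S_u$. The first is
\begin{equation}\label{first}
S_u\ge c\chi_u\min(1,M_nv_u)-Cq_j/\log\Lambda .
\end{equation}
By \eqref{eta} there are independent random variables $t_i\in(0,2q_i]$ with $\eta_i(x)=\Prob(t_i>2|x|)$ and $\Prob(t_i\ge q_i/2)\ge1/2$. Then $a_i(h)=\E\sin(\pi ht_i)/(\pi h)$ and $S_u=\E\Sigma((t_i)_{i\in u})$. So Lemma \ref{sine} gives \eqref{first} for fine $u$. If $u$ is not fine, then $q_j\gg1$. The density of $\log Z_u$ is at most $1/\log\Lambda$, whence
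\[
|\beta_0(\ell)-\psi_n(1/v_u)|\le\frac1{\log\Lambda}\Big(\sum_{i\in u}\big|\log(q_i|\ell_i|)\big|+n\log\gcd(\ell)\Big).
\]
By \eqref{logmom} and $\sum_kk^{-n}\log k\ll1$ we get $S_u=\psi_n(1/v_u)\prod_{i\in u}(1-q_i)+O(1/\log\Lambda)$. This proves \eqref{first}.

For the second bound let $u(h)=u$ and $\gcd(h)=1$. The sum $\sum_{k\in\Z}a_u(kh)$ is the mean of a non-negative function over the subtorus $\{x:h\cdot x\in\Z\}$. Hence $\sum_{k\ne0}a_u(kh)\ge-v_u$. As $\beta_0(kh)=\beta_0(h)$, it follows that
\begin{equation}\label{second}
S_u/v_u\ge-\E|\cH(Z_u)|\ge-CM_n\Lambda(\log N)^{d-1}=-o(M_{n-1}).
\end{equation}
Put $u'=u\setminus\{j\}$. If $1/v_{u'}\le M_{n-1}$, then $q_j/v_u=X_{u'}\le X$, and \eqref{first} gives \eqref{claim}. Otherwise $X\ge M_{n-1}$ and $X_u\le M_n=o(X)$, and \eqref{second} gives \eqref{claim}.

Fine sets exist because $v=o(1)$. Deleting from $u$ the indices with $2q_i>t_0$ decreases $X_u$ by at most a constant factor. If no index is left, then $X_u\ll1$. Since every $X_u$ is at least $1$, we get $X\ll\max_u\chi_uX_u$. Summing \eqref{claim} now yields
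\[
v\sum_uS_u/v_u\gg vX\ge\min(1,Mv)\ge1/G .\qedhere
\]
\end{proof}

\begin{lemma}\label{large}
If $v\ge G/M_-$, then $D(\one_Q,\one_R)\ge0$.
\end{lemma}

\begin{proof}
On $\cH(M_-)$ we have $(\beta-\eps)\kappa=1+o(1)$. By \eqref{tail},
\[
\sum_{\ell\ne0}(\beta(\ell)-\eps)\kappa(\ell)a(\ell)=1-v+o(1).
\]
So we may assume $v\ge1-s_0$, where $s_0=s_0(d)\le1/8$ is chosen below. Put
\[
\delta_i=\sum_{h\ne0}\sinc^2(h/N)a_i(h),\qquad\alpha_i=\sum_{h\ne0}\sinc^2(h/N)|a_i(h)| .
\]
On the coordinate axes $\beta(\ell)=1$ unless $\kappa(\ell)=0$. Hence the sum above is at least
\[
\sum_{i=1}^d\big((1-\eps)(v/q_i)\delta_i-C\alpha_i^2\big).
\]
Fix $i$, drop the index, and put $s=1-q$, $s'=1-r$. If $s=0$, then $\alpha=\delta=0$. Otherwise we show that $\delta>0$ and $\alpha^2\ll s\log^2(2/s)\,\delta$. This finishes the proof for small enough $s_0$.

From $|a(h)|\ll\min(s,1/|h|)/|h|$ we get $\alpha\ll s\log(2/s)$. With $\zeta=J_1^{(i)}-J_2^{(i)}$ and arcs on the circle,
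\[
r\delta=\E\lambda\big(A_q\cap(A_r+\zeta)\big)-qr=\E\lambda\big(A_q^c\cap(A_r^c+\zeta)\big)-ss' .
\]
If $r<3/4$, then $|\zeta|\le(q-r)/3$, and the first expression gives $\delta=s$. Let $r\ge3/4$. Every point $x$ of $A_q^c\subset A_r^c$ satisfies $\Prob(x-\zeta\in A_r^c)\ge\frac12\min(1,Ns'/2)$. Since $s'\le1/4$, the second expression gives $\delta\gg s\min(1,Ns')$. In this case also $|a(h)|\ll ss'$ for $h\ne0$, and $\sum_h\sinc^2(h/N)=N$ gives $\alpha\ll Nss'$. Thus $\alpha^2\ll s^2\log^2(2/s)\min(1,Ns')$.
\end{proof}

\begin{theorem}\label{main}
Let $d\ge2$ and let $N\ge N_0(d)$ be prime. The folded RSJ rank-1 lattice is pairwise negatively dependent. Moreover, $\Var(\mu_\cP f)\le(1-\eps)^{-1}\Var(\mu^{MC}f)$ for all $f\in L^2$, where $\eps=o(1)$, and \eqref{rate} holds whenever $\|f\|_{\rm mix}<\infty$.
\end{theorem}

\begin{proof}
Lemmas \ref{small}, \ref{critical} and \ref{large} together with \eqref{reflect} give \eqref{PND}. By \eqref{freq},
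\begin{equation}\label{var}
N\Var(\mu_\cP f)=N\Var(\mu^{MC}f)-\frac{D(f,f)}{1-\eps}=\sum_{\ell\ne0}\Big(1-\kappa(\ell)\frac{\beta(\ell)-\eps}{1-\eps}\Big)\E_\omega|\widehat F(\ell)|^2 ,
\end{equation}
where $F=f\circ\phi_\omega$. The bracket is at most $1/(1-\eps)$. On $\cH(M_-)$ it equals $1-\kappa(\ell)\ll(\rho(\ell)/N)^2$. Hence it is $\ll(\rho(\ell)/M_-)^2$ for all $\ell\neq0$. The tent maps are continuous on the circle and have slopes of modulus at most $3$. So $F$ has square-integrable mixed derivatives on the torus, and $\sum_{\ell\neq0}\rho(\ell)^2|\widehat F(\ell)|^2\le9^d\|f\|_{\rm mix}^2$. Since $M_-=N/G^{20}$, this is \eqref{rate}.
\end{proof}

\subsection{Variance Reduction for Monotone Functions}

In \cite{WG19} the variance bound for monotone functions comes from coordinatewise independence, which is no longer available. We prove it directly. A function on $(0,1)^d$ is called \emph{decreasing} if it is non-increasing in each variable, and \emph{increasing} if its negative is decreasing. We write $f=f_+-f_-$ for the decomposition into positive and negative parts.

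\begin{lemma}\label{three}
Let $f,f_1,f_2\in L^2$.
\begin{itemize}
\item[(i)] $|D(f_1,f_2)|\le\Lambda\|f_1\|_\infty\|f_2\|_1$.
\item[(ii)] If $f_1,f_2$ are decreasing, then $D(f_1,f_2)\ge-CN\eps\|f_1\|_1\|f_2\|_1$.
\item[(iii)] If $f$ is decreasing and $\lambda(f>0),\lambda(f<0)\le v_0$, then $D(f,f)\ge KM\|f\|_1^2/\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A change of variables gives
\[
\widehat F_j(\ell)=\int f_j(y)\prod_ie(-\ell_i\omega_iy_i)\big(\omega_i+(1-\omega_i)e(\ell_iy_i)\big)\,dy .
\]
Hence $\widehat H(\ell)=\iint f_1(y)f_2(y')\prod_ik_{\ell_i}(y_i,y_i')\,dy\,dy'$. Here $k_h(s,s')$ is the integral over $\omega\in[\frac13,\frac23]$ of $e(h\omega(s'-s))$ times a quadratic polynomial in $\omega$ with bounded coefficients. Integration by parts gives $|k_h(s,s')|\ll(1+|h||s-s'|)^{-1}$. Therefore
\[
\sum_h\sinc^2(h/N)\sup_{s'}\int_0^1|k_h(s,s')|\,ds\ll\sum_h\sinc^2(h/N)\frac{\log(2+|h|)}{1+|h|}\ll\log^2N ,
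\]
and (i) follows from \eqref{freq}.

(ii) We first show that
\begin{equation}\label{opposite}
H_{f,f'}\le6^dI(f)I(f')\qquad\text{if $f\ge0$ is decreasing and $f'\ge0$ is increasing.}
\end{equation}
For $d=1$ it suffices to take $f=\one_{[0,s]}$ and $f'=\one_{[1-s',1]}$. The difference of the centers of the two corresponding arcs is uniform on an interval of length $|1-s-s'|/3$. If $s+s'\le1/2$, the expected overlap after any translation is therefore at most $6ss'$. Otherwise it is at most $\min(s,s')\le4ss'$. For general $d$ apply this to one coordinate after the other, noting that integrating out a coordinate preserves monotonicity in the rest.

Now expand $D(f_1,f_2)$ in positive and negative parts and use \eqref{space}. The two terms pairing equal signs are at least $-N\eps\|f_1\|_1\|f_2\|_1$, since $H\ge0$. The other two are $O(N\eps\|f_1\|_1\|f_2\|_1)$ by \eqref{opposite}.

(iii) Cut each axis at the points $2^{-k}$, $1\le k\le\lceil\log_2(2N)\rceil$. If $I(f_+)>0$, one of the resulting cells carries a mass $m\gg I(f_+)/(\log N)^d$ of $f_+$. We claim that $\E[\one_\cB H_{f_+,f_+}(z)]\gg\theta m^2$.

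Let $y$ be the lower corner of the cell. If all $y_i>0$, then $Q=(0,y]$ has the same volume as the cell. Moreover $f_+\ge f(y)\one_Q$ and $f(y)\lambda(Q)\ge m$. In particular $\lambda(Q)\le v_0$, and Lemma \ref{small} with $R=Q$ proves the claim.

If $y_i=0$, let $f'$ be $f_+$ times the indicator of the cell. Then $H_{f',f'}$ has integral $m^2$ and vanishes unless $\|z_i\|\le1/(2N)$. The event $w_i=0$ has probability $1/N$ and implies $\cB$. Given this event, $z$ has density at least $N/2$ on $\{\|z_i\|\le1/(2N)\}$. So the expectation is at least $m^2/2$, and the claim holds again.

By \eqref{reflect} the same argument applies to $f_-$. With \eqref{space} and \eqref{opposite} we get
\[
D(f,f)\ge\big(cKM(\log N)^{-2d}-CN\eps\big)\|f\|_1^2 ,
\]
and \eqref{eps} finishes the proof.
\end{proof}

\begin{lemma}\label{envelope}
Let $f$ be bounded and decreasing with median $0$, and put $\cN^2=\sum_{\ell\in\cH(M)}\E_\omega|\widehat F(\ell)|^2$. Then, with $V=y_1\cdots y_d$,
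\[
f(y)\le C\cN\,\frac{\sqrt{\max(V,1/M)}}V\qquad\text{for all }y\in(0,1)^d .
\]
\end{lemma}

\begin{proof}
Fix $\omega$ with $\sum_{\ell\in\cH(M)}|\widehat F(\ell)|^2\le\cN^2$. In one dimension,
\[
\operatorname{Re}\widehat{\one_{A_q}}(1)=\cos\big(\pi(2\omega-1)q\big)\frac{\sin\pi q}\pi\ge\frac{q(1-q)}2=\frac14\|\one_{[0,q]}-q\|_1 .
\]
In each variable, $f$ is a constant plus a positive mixture of indicators $\one_{[0,q]}$. Let $I_i$ denote integration over $y_i$ and let $\mathbf e_i$ be the $i$-th unit vector. Since a median minimizes the $L^1$-distance to the constants,
\begin{equation}\label{L1}
\|f\|_1\le\|f-I(f)\|_1\le\sum_i\|f-I_if\|_1\le4\sum_i\operatorname{Re}\widehat F(\mathbf e_i)\ll\cN .
\end{equation}
Choose $y_i'\in[y_i,1]$ with product $V'=\max(V,1/M)$ and put $n_i=\lfloor1/y_i'\rfloor$. Consider the Fej\'er kernel
\[
\Phi(x)=\prod_i\frac{\sin^2(\pi n_ix_i)}{n_i\sin^2(\pi x_i)} .
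\]
It has integral $1$, spectrum in $\cH(M)\cup\{0\}$, and $\|\Phi\|_2^2\le1/V'$. With \eqref{L1} this gives $\int F\Phi\le C\cN/\sqrt{V'}$.

Since $\|x_i\|\ge\phi_{\omega_i}(x_i)/3$, we have $\Phi\ll\varphi\circ\phi_\omega$, where $\varphi(s)=\prod_i\min(n_i,1/(n_is_i^2))$ is decreasing and $I(\varphi)\le2^d$. Under a product measure an increasing and a decreasing function are non-positively correlated (Harris' inequality). Hence $\int F_-\Phi\ll I(f_-)\ll\cN$, and so $\int F_+\Phi\ll\cN/\sqrt{V'}$.

On $\phi_\omega^{-1}((0,y])$ we have $n_i\|x_i\|\le2/3$ and thus $\Phi\gg1/V'$. Therefore $\int F_+\Phi\gg f_+(y)V/V'$, and the lemma follows.
\end{proof}

\begin{theorem}\label{monotone}
Let $d\ge2$, let $N\ge N_0(d)$ be prime and let $f\in L^2$ be monotone in each variable. Then the folded RSJ rank-1 lattice satisfies
\[
\Var(\mu_\cP f)\le\Var(\mu^{MC}f).
\]
\end{theorem}

\begin{proof}
By \eqref{var} we have to show $D(f,f)\ge0$. After reflections and subtraction of a constant, $f$ is decreasing with median $0$. Choose $b_-\le0\le b_+$ with
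\[
\lambda(f>b_+)\le v_0\le\lambda(f\ge b_+),\qquad\lambda(f<b_-)\le v_0\le\lambda(f\le b_-).
\]
Put $\bar f=\min(\max(f,b_-),b_+)$ and $f_2=f-\bar f$, and apply Lemma \ref{envelope} to $\bar f$.

Under $\lambda$ the variable $V$ has density $\log^{d-1}(1/V)/(d-1)!$, so $\lambda(V<v_0/\Lambda)<v_0$. Thus $\bar f$ attains its maximum $b_+$ at a point with $V\ge v_0/\Lambda$. The bound in the lemma decreases in $V$, so it remains true with $V$ replaced by $W=\max(V,v_0/\Lambda)$. This gives
\[
\bar f_+^{\,2}\le C\cN^2\,\frac{\Lambda G}W,\qquad\bar f_+\le C\cN\Big(\sqrt M+\frac1{\sqrt M\,W}\Big),\qquad I(1/W)\ll(\log N)^d .
\]
The same holds for $-\bar f(1-y)$, which by \eqref{reflect} has the same $\cN$. Truncating $\bar f$ at $\pm C\cN\sqrt M$, we obtain $\bar f=f_0+f_1$ with $f_0,f_1$ decreasing and
\[
\|\bar f\|_2^2\le\Lambda^2G\cN^2,\qquad\|f_0\|_\infty\le C\cN\sqrt M,\qquad\|f_1\|_1\le\Lambda\cN/\sqrt M .
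\]
By \eqref{freq}, \eqref{often} and \eqref{eps},
\[
D(\bar f,\bar f)\ge\tfrac12e^{-d}\cN^2-\eps\|\bar f\|_2^2\ge c\cN^2 .
\]
Put $\mathcal M=\sqrt M\|f_2\|_1$. We apply parts (i), (ii) and (iii) of Lemma \ref{three} to $D(f_0,f_2)$, $D(f_1,f_2)$ and $D(f_2,f_2)$, respectively, and find
\[
D(f,f)\ge c\cN^2-C\Lambda^{2d+1}\cN\mathcal M+\Lambda^{4d+3}\mathcal M^2 .
\]
For large $N$ this quadratic form is non-negative.
\end{proof}

\subsection{The Role of the Random Fold}\label{necessity}

We close by showing what happens if the fold is omitted or made symmetric.

\medskip\noindent(i) The construction of \cite{WG19} is $p_j=\tau(j)g/N+S+J_j\bmod1$ with $S$ uniform on $\frac1N\F_N^d$. Changing only the law of $g$ cannot give Theorem \ref{main}.

\begin{proposition}
Let $d\ge4$, let $N\ge11$ be prime and let $g$ have any distribution on $(\F_N\setminus\{0\})^d$. If the resulting RSJ rank-1 lattice is pairwise negatively dependent, then $\Var(\mu_\cP f)\gg N^{-3/2}$ for $f(y)=y_1(y_2+y_3+y_4)$.
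\end{proposition}

\begin{proof}
Multiplying $g$ by a uniform nonzero scalar does not change the scheme. So we may assume that the difference of the grid cells of $p_1$ and $p_2$ has the law of $g$, and that this law is invariant under nonzero scalars. Put $n=\lfloor N/10\rfloor$, $t=n/N$, $b=\lfloor\sqrt N\rfloor$, and let $\Phi_T(x)=(1-|x|/T)_+$ on $\F_N$. For an integer $0\le s<b$ apply \eqref{PND} to
\[
Q=[1-t,1)\times[\tfrac sN,1)^3\times[0,1)^{d-4},\qquad R=[1-t,1)\times[1-\tfrac1N,1)^3\times[0,1)^{d-4}.
\]
After cancelling $t/N^3$ we get
\[
\E\Big[\Phi_n(g_1)\prod_{i=2}^4\big(1-\one_{[1,s]}(g_i)\big)\Big]\le t\,(1-s/N)^3 .
\]
Bound the product below by $1-\sum_i\one_{[1,s]}(g_i)$, average over $s$ and use the symmetry $g\mapsto-g$. With $(1-x)^3\le1-3x+3x^2$ and $b^2\le N$ this gives
\[
(N-1)\E\Big[\Phi_n(g_1)\Big(1-\frac12\sum_{i=2}^4\Phi_b(g_i)\Big)\Big]\le n-\frac32t(b-1)+t .
\]
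Now $(N-1)\E\Phi_n(g_1)=n-1$ and $(N-1)\E\Phi_n(g_1)\Phi_b(g_i)=tb-1+\Theta_i$, where
\[
\Theta_i=N\sum_{h,k\in\F_N\setminus\{0\}}\Prob(hg_1+kg_i\equiv0)\,\widehat\Phi_n(h)\widehat\Phi_b(k).
\]
Hence $\sum_i\Theta_i\ge1-5t\ge1/2$.

Put $\sigma(h)=(2N\sin(\pi h/N))^{-2}$. As in \eqref{fejer}, $\widehat\Phi_T(h)\le4N\sigma(h)/T$. Also $\sigma(h)$ is the squared modulus of the $h$-th discrete Fourier coefficient of $x\mapsto x/N$ on $\{0,\dots,N-1\}$. Averaging over the jitter can only decrease the variance, so
\[
\Var(\mu_\cP f)\ge\sum_{i=2}^4\sum_{h,k\ne0}\Prob(hg_1+kg_i\equiv0)\sigma(h)\sigma(k)\ge\frac{nb}{16N^3}\sum_i\Theta_i\ge\frac{nb}{32N^3}.\qedhere
\]
\end{proof}

\noindent(ii) The peak of the tent map cannot be fixed at its usual position.

\begin{proposition}
Let $d\ge3$ and let $N$ be a large prime. If $\omega$ is replaced by $(\frac12,\dots,\frac12)$, the folded RSJ rank-1 lattice is not pairwise negatively dependent.
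\end{proposition}

\begin{proof}
Suppose that it is. Put $s=N^{-0.35}$, $z'=x_1-x_2$ and $\Delta_i=(1-\|z_i'-\frac12\|/s)_+$. By \eqref{reflect} we may apply \eqref{PND} to $Q=\prod_{i\le3}[0,1-s_i]\times[0,1]^{d-3}$ and $R=[0,r]^d$. Divide by $r^d$, let $r\to0$ and average each $s_i$ over $[0,2s]$. This gives
\begin{equation}\label{contra}
\E(1-\Delta_1)(1-\Delta_2)(1-\Delta_3)\le(1-s)^3 .
\end{equation}
Let $u\subset\{1,2,3\}$ have one or two elements, and let $a(\ell)$ now denote the Fourier coefficients of $\prod_{i\in u}\Delta_i$ as a function of $z'$. They satisfy \eqref{tail} with $v=s^{|u|}$. Moreover $\sum_\ell\kappa(\ell)a(\ell)=0$, since the function vanishes near $0$. By \eqref{char} and $\beta=1$ on $\cH(M_-)$,
\[
\E\prod_{i\in u}\Delta_i=s^{|u|}+O\Big(\frac{s+(s^2M_-)^{-1/2}}N\Big)=s^{|u|}+o(s^3).
\]
Write $z'=mg/N+J_1-J_2$. If $\Delta_1\Delta_2\Delta_3>0$, then $2m(g_1,g_2,g_3)$ is congruent to an integer vector with entries $O(sN)$. By the pigeonhole principle this vector is orthogonal to a nonzero $h\in\Z^3$ with entries $O(\sqrt{sN})$. Then $h\cdot g\equiv0$ and $\rho(h)\ll N^{0.975}$, which our choice of $g$ excludes. Hence $\Delta_1\Delta_2\Delta_3=0$. The left side of \eqref{contra} therefore equals $(1-s)^3+s^3+o(s^3)$, a contradiction.
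\end{proof}

\end{document}
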